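# Are contextual mappings necessary for the universality of Transformers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun et al. (2020) explain the universality of Transformers through *contextual mappings*: attention gives each token an id that determines the whole input, and feed-forward layers look up the output. Such an id is about as long as the input sequence. We show that it is not needed. Suppose that the residual stream is rounded back to the input grid after every block. If one grid point is left out of the vocabulary, blocks with one head of size one and four hidden nodes compute every permutation equivariant map exactly, at every sequence length. The depth has the same order as in the original construction. The unused grid point is essential: without it, some attention layer must be evaluated to a number of bits linear in the sequence length. Finally, we determine what larger token states buy. With $V$ letters, $N$ token–context pairs and $S$ states per token, the optimal number of attention layers is $(1+o(1))\,N\log V/(S\log S)$ over a wide range of $S$.

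## 1 Introduction

The universal approximation theorem of Yun et al. (2020) has three stages. Feed-forward layers quantize each of $n$ tokens in $[0,1]^d$ to a grid of mesh $\delta$. Self-attention layers then compute a contextual mapping, which gives different ids to different token–context pairs. Further feed-forward layers send each id to the required output.

The middle stage has become the standard account of why Transformers are universal, but it asks a great deal of a token. A quantized token carries $d\log_2(1/\delta)$ bits. There are about $n\delta^{-dn}/n!$ token–context pairs, so for small $\delta$ an id is nearly $n$ times as long. A residual stream of fixed dimension and precision cannot hold such ids for long sequences.

This raises two questions. Are Transformers still universal when a token has no more room than it had at the input? If so, what is gained by giving it more? We answer both.

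### 1.1 Summary of contributions

- Transformers whose residual stream is rounded to a grid compute every permutation equivariant map on any vocabulary that omits one grid point (Theorem 1). This lowers the storage per token from $\Theta(nd\log(1/\delta))$ bits to exactly $d\log_2(1/\delta)$ bits, with no increase in embedding dimension, block size or order of depth (Corollary 2).
- The omitted point cannot be dispensed with. With it, $O(\log n)$ bits of accuracy in attention suffice for vocabularies of polynomial size. Without it, an explicit map requires $\Omega(n)$ bits at any depth (Theorem 3).
- We find the trade-off between token states and attention layers, including the leading constant (Theorem 4). In particular, ids nearly as long as those of a contextual mapping are unavoidable when attention layers are few.

### 1.2 Related works & notation

**Contextual mappings.** Yun et al. (2020) use $\delta^{-d}+1$ attention layers. Kim et al. (2023) reduce this to $2n$, and Kajitsuka & Sato (2024) to one. Contextual mappings also underlie the memorization bounds of Kajitsuka & Sato (2025) and the approximation rates of He et al. (2026). Cheng et al. (2025) abstract them into a general sufficient condition for universality. Furuya et al. (2025) argue through the Stone–Weierstrass theorem instead, using extra coordinates and exact real activations.

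**Finite precision.** Park et al. (2026) round every arithmetic operation and allow a larger hidden dimension. In their model, universality holds for bounded lengths and fails for long sequences. The finite-precision construction of Jiao et al. (2026) copies the flattened input into every token. We follow the convention of quantized inference, in which stored activations are short and accumulators are longer (Jacob et al., 2018). We know of no earlier universality theorem that confines each token to the storage of an input token.

**In-place computation.** Burckel et al. (2014) and Gadouleau & Riis (2015) compute arbitrary maps without spare memory. Their registers have addresses, and one update may be any function of all the registers. Transformer blocks have neither feature.

We borrow several classical ideas: controlled swaps (Fredkin & Toffoli, 1982), following the cycles of a permutation (see Fich et al., 1995), and communication by a global OR (Cornejo & Kuhn, 2010). Examining the first non-injective factor is a standard device for transformation semigroups (see Castillo-Ramirez & Gadouleau, 2016). Theorem 4 follows the pattern of Shannon (1949) and Lupanov (1958), matching a counting bound with a fully packed table. The column ids in our proofs are those of Yun et al.

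**Notation.** A sequence $X\in\mathbb R^{d\times n}$ has tokens $x_1,\dots,x_n$, with $n\ge2$. We write $x[k]$ for the $k$-th coordinate of a token and $e_1$ for the first basis vector. A map $f$ is *equivariant* if $f(XP)=f(X)P$ for all permutation matrices $P$. Implicit constants may depend on $d$ and on the block size.

## 2 Rounded Transformer networks

We use the blocks of Yun et al. (2020), including the query biases that appear in their proofs. At position $j$, head $i$ forms the average

$$
\bar x^i_j=\sum_{k=1}^n p^i_{kj}x_k,\qquad p^i_{kj}\propto\exp\big((W_K^ix_k)^T(W_Q^ix_j+b_Q^i)\big),\qquad \sum_kp^i_{kj}=1 .
$$

The block then computes

$$
z_j=x_j+\sum_{i=1}^hW_O^iW_V^i\bar x_j^i,\qquad y_j=z_j+W_2\,\mathrm{ReLU}(W_1z_j+b_1)+b_2 .
$$

There are $h$ heads of size $m$ and $r$ hidden nodes.

Fix an integer $q\ge2$. Let $\Sigma=\{0,\dots,q-1\}^d$ and $S=|\Sigma|=q^d$. We call the elements of $\Sigma$ *letters*. Up to a scaling that can be absorbed in the weights, $\Sigma$ is the grid $\{0,\delta,\dots,1-\delta\}^d$ with $\delta=1/q$.

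A **rounded block** is a block followed by rounding each entry to the nearest element of $\{0,\dots,q-1\}$, with ties broken downward. It is an equivariant map $\Sigma^n\to\Sigma^n$. Let $\mathcal T_q^{h,m,r}$ denote the compositions of rounded blocks.

A block could still hide a contextual mapping in the low-order digits of its averages. The next definition measures this.

**Definition.** A rounded block is *$\gamma$-robust* if, on every input in $\Sigma^n$, its output is unchanged when the averages $\bar x_j^i$ are perturbed arbitrarily by at most $\gamma$ in each coordinate.

A *vocabulary* is a set $\mathcal V\subseteq\Sigma$, of size $V$. Let $\mathbb L\subseteq\mathcal V^n$ be closed under permutations of positions. A *context* is an orbit $[X]=\{XP\}$. Define

$$
N=N(\mathbb L)=\sum_{[X]\subseteq\mathbb L}\#\{\text{distinct letters of }X\}.
$$

This is the number of token–context pairs, and hence the number of ids used by an equivariant contextual mapping on $\mathbb L$. For sequences with distinct tokens, the domain treated by Yun et al., $N=n\binom Vn$. For $\mathbb L=\mathcal V^n$, $N=V\binom{V+n-2}{n-1}$.

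An equivariant map keeps equal tokens equal. It therefore has the form $f(X)_j=f_X(x_j)$, where $f_X$ is a map on the letters of $X$ that depends only on $[X]$. Consequently there are exactly $V^N$ equivariant maps $\mathbb L\to\mathcal V^n$.

## 3 Transformers are universal without contextual mappings

**Theorem 1.** *Let $S\ge3$ and $\mathcal V\subsetneq\Sigma$. Every equivariant map $f:\mathbb L\to\mathcal V^n$ is computed exactly by a network in $\mathcal T_q^{1,1,4}$ with $O(N)$ blocks. All blocks are $\frac1{16nS}$-robust, and all weights are rationals with $O(\log(nS))$ bits.*

Thus $V+1$ token states suffice where a contextual mapping needs $N$. The depth is optimal for weights of this length when $n$ and $S$ are polynomial in $V$ (Section 4.3).

For continuous targets, let $\omega_f$ denote the modulus of continuity in the entry-wise maximum norm.

**Corollary 2.** *Let $f:[0,1]^{d\times n}\to[0,1]^{d\times n}$ be continuous and equivariant, and let $\delta=1/q$ with $q\ge3$. There is a network $g\in\mathcal T_q^{1,1,4}$ on the grid of mesh $\delta$ which, applied to the rounded input, satisfies*

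$$
\sup_X\|g(X)-f(X)\|_\infty\le\omega_f(2\delta)+2\delta .
$$

*If $n^2\le\delta^{-d}$, it has $O(n\delta^{-dn}/n!)$ blocks.*

*Proof.* Let $\mathcal V$ omit one letter. Let $R$ denote rounding followed by replacing that letter with a neighbor. Then $R$ moves each entry by at most $2\delta$. The replacement takes one block (Lemma 5 below), and Theorem 1 computes $R\circ f$ on $\mathcal V^n$. Finally, $N(\mathcal V^n)\le e^{n^2/(2S)}S^n/(n-1)!$. ∎

Positional encodings are covered as well. Enlarge $q$ by the factor $\lceil(n+1)^{1/d}\rceil$, and let an encoding $E$ move the $n$ positions into disjoint copies of the input grid, one of which is the original. Any map $f$ on grid sequences defines an equivariant map $(X+E)P\mapsto f(X)P$. Theorem 1 computes it with $O(n\delta^{-dn})$ blocks and $\log_2n+O(d)$ additional bits per token.

The hypothesis $\mathcal V\ne\Sigma$ cannot be removed. Suppose that $S\ge n\ge3$. Fix $Y\in\Sigma^n$ with distinct tokens, and obtain $Y'$ by overwriting its first token with its second. Let $f_0(YP)=Y'P$ for all $P$, and let $f_0$ fix every other sequence.

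**Theorem 3.** *Suppose that $f_0$ is computed on $\Sigma^n$ by $\gamma$-robust rounded blocks with $h$ heads. The depth, head size, hidden size and real weights are arbitrary. Then*

$$
\log_2\Big(\frac{2q}{\gamma}+2\Big)\ \ge\ \frac{n-2-\log_2(n-1)}{2h(d+1)} .
$$

For fixed $h,d$ and $S$ polynomial in $n$, this forces $\gamma\le2^{-\Omega(n)}$. The proof is in Appendix B.

Now let the tokens have more room. Take $\mathbb L$ to be the sequences in $\mathcal V^n$ with distinct tokens, so that $N=n\binom Vn$. Call a block *attention-free* if all its matrices $W_O^i$ vanish. Let $L^*$ be the least $L$ such that every equivariant map $\mathbb L\to\mathcal V^n$ is computed by a network in $\mathcal T_q^{h,m,r}$ in which all but at most $L$ blocks are attention-free. Weights may be arbitrary reals.

**Theorem 4.** *Fix $d,h,m\ge1$ and $r\ge4$. Let $n$, $V$ and $q$ vary so that $2\le n\le V$ and*

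$$
\frac S{V^4}\to\infty,\qquad \frac{N}{n^2S\log S}\to\infty .
$$

*Then*

$$
L^*=(1+o(1))\,\frac{N\log V}{S\log S}.
$$

Each additional bit per token asymptotically halves the number of attention layers. The leading constant does not depend on $d$, $h$, $m$ or $r$.

### 3.1 A key step: one spare letter can mark one context

Give each letter the id $\iota(x)=\sum_{k}q^{k-1}x[k]\in\{0,\dots,S-1\}$, and put $\operatorname{sum}(X)=\sum_j\iota(x_j)$. An operation on letters acts on all their occurrences in a sequence. The following operations are built in Appendix A.

**Lemma 5.** *Each operation below is computed on $\Sigma^n$ by $O(1)$ blocks of the kind described in Theorem 1.*

1. *Replace $a$ by $b$, or swap $a$ and $b$. These need only attention-free blocks, and a replacement needs just one.*
2. *Perform either operation only if a third letter $c$ occurs in the sequence.*
3. *Replace $a$ by $b$ unless $\operatorname{sum}(\pi X)=\theta$. Here $\theta\in\{0,\dots,nS\}$, and $\pi$ is the identity or a swap of two letters.*

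Any map from $k$ letters of $\mathcal V$ into $\mathcal V$ can be carried out by at most $2k$ replacements and swaps within $\mathcal V$. First merge the letters that have the same image, then swap the survivors into place.

Fix a spare letter $*\in\Sigma\setminus\mathcal V$. For a letter $a$ of $X\in\mathcal V^n$, let $X^a$ be the sequence obtained by replacing $a$ with $*$.

**Lemma 6.** *Let $X\in\mathcal V^n$ have $k$ distinct letters, one of which is $a$. There is a network $\operatorname{Mark}(X,a)$ with $O(k)$ blocks that exchanges $XP$ and $X^aP$ for every $P$, and fixes every sequence in $\mathcal V^n\setminus[X]$.*

*Proof.* First swap $a$ and $*$. Then let $\pi$ run through the identity and the $k$ swaps $(a\ c)$, where $c$ is a letter of $X^a$. For each $\pi$, apply to the current sequence $W$ the test

$$
\text{replace }*\text{ by }a\text{ unless }\operatorname{sum}(\pi W)=\operatorname{sum}(\pi X^a).
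$$

The tests do not affect sequences without $*$. Hence $X^aP$ is sent to $XP$, and inputs in $\mathcal V^n$ that lack $a$ are fixed.

Any other input in $\mathcal V^n$ becomes a sequence $W$ that contains $*$ and lacks $a$. The first failed test restores the input, and later tests leave it alone. Since $W$ lacks $a$,

$$
\operatorname{sum}((a\ c)W)-\operatorname{sum}(W)=(\iota(a)-\iota(c))\cdot\#\{j:w_j=c\}.
$$

So $W$ passes every test only if each letter of $X^a$ has the same multiplicity in $W$ as in $X^a$. These multiplicities add up to $n$, which gives $W\in[X^a]$. Conversely, every member of $[X^a]$ passes all the tests. ∎

No token stores the results of the tests. The presence of $*$ records that all tests so far have succeeded.

### 3.2 Proof of the universality theorem (Theorem 1)

Extend $f$ by the identity on $\mathcal V^n\setminus\mathbb L$. It induces a map from contexts to contexts, whose graph consists of cycles and of trees leading into them. We must move each input once, without later mistaking its output for an unprocessed input.

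**Step 1. Rewrite a marked context.** Let $X$ have $k$ distinct letters, including $a$. Express the restriction of $f_X$ to the other $k-1$ letters by replacements and swaps within $\mathcal V$. Make each operation conditional on the presence of $*$, and call the result $\operatorname{Rewrite}(X,a)$.

This network has $O(k)$ blocks and fixes $\mathcal V^n$. It sends $X^a$ to the sequence that has $*$ where $X$ has $a$ and agrees with $f(X)$ elsewhere.

**Step 2. Process the cycles.** Let $[X_0],\dots,[X_{t-1}]$ be a cycle in $\mathbb L$, with representatives $X_{i+1}=f(X_i)$ and $X_t\in[X_0]$. Choose a letter $a_0$ of $X_0$, and put $a_{i+1}=f_{X_i}(a_i)$.

The number of distinct letters cannot increase under $f$, so it is constant on the cycle. Each $f_{X_i}$ is therefore injective, and $\operatorname{Rewrite}(X_i,a_i)$ sends $X_i^{a_i}$ to $X_{i+1}^{a_{i+1}}$.

For $i=0,\dots,t-1$, apply $\operatorname{Mark}(X_i,a_i)$ and then $\operatorname{Rewrite}(X_i,a_i)$. At the end, replace $*$ by $a_t$. The input $X_iP$ is untouched until stage $i$, which turns it into $X_{i+1}^{a_{i+1}}P$. The next Mark, or the final replacement, turns this into $X_{i+1}P$. Later stages concern other contexts. Thus we have applied $f$ on the cycle and fixed the rest of $\mathcal V^n$. Do this for every cycle in $\mathbb L$.

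**Step 3. Process the trees.** Take the remaining contexts of $\mathbb L$ in order of increasing distance from the cycles. For each $[X]$, choose a letter $a$ of $X$. Apply $\operatorname{Mark}(X,a)$ and $\operatorname{Rewrite}(X,a)$, and replace $*$ by $f_X(a)$.

This sends $XP$ to $f(X)P$ and fixes the rest of $\mathcal V^n$. The context $[f(X)]$ has already been processed or lies outside $\mathbb L$, so the output is not changed by later contexts' stages.

A context with $k$ distinct letters costs $O(k)$ blocks, and the total is $O(N)$. ∎

## 4 Proof of Theorem 4: trading token states for attention layers

By Lemma 5, attention-free blocks can apply any map $\Sigma\to\Sigma$ to every token. We may therefore describe token states abstractly and place them on the grid as we wish before each attention layer. We call a block that uses attention a *round*. The token-wise maps can differ from round to round, so tokens need not store the time.

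A token-wise map holds $S\log_2S$ bits, and the target holds $N\log_2V$ bits. To reach the constant one, almost every token-wise map must consist almost entirely of new information about the target.

### 4.1 Communication by attention layers

**Lemma 7.** *Fix $K\ge1$. There is $c_K>0$ such that, for all large $q$, one round with block size $(1,1,4)$ can do either of the following. Every token also retains its previous state.*

1. *Suppose that there are at most $S/8$ states, some of them flagged. Every token learns whether any token is flagged.*
2. *Suppose that there are at most $S/(K+3)$ listening states and at most $c_KS$ speaking states. Each speaking state carries a value in $\{0,\dots,K\}$, and some token speaks. Every listener learns the largest value spoken.*

The proof is in Appendix C.

### 4.2 Table look-up by feed-forward layers

The hypotheses imply $q\to\infty$ and $V\to\infty$, and eventually $S\le N\le V^n$. Identify $\mathcal V$ with $\{0,\dots,V-1\}$. Fix a constant $K_0\ge16$, on which implicit constants in this subsection may depend, and set

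$$
\ell=\lceil\log_2V\rceil,\qquad k=\lfloor\log_2(S/K_0)\rfloor,\qquad K=\lfloor S/2^k\rfloor-3 .
$$

Then $K_0-3\le K\le2K_0$ and $k\le n\ell$. Moreover,

$$
2^k\le\frac S{K+3}\le\frac S{16},\qquad K2^k\ge\Big(1-\frac4{K_0}\Big)S. \tag{1}
$$

Rounds are of the first type in Lemma 7 unless stated otherwise.

**Ranking.** Make all unranked tokens candidates, and go through the bits of their letters from the most significant. Candidates whose bit is one raise a flag. If a flag is raised, the other candidates withdraw. After $\ell$ rounds, only the largest remains. Thus after $n\ell$ rounds, the token with the $i$-th smallest letter $y_i$ knows its rank $i$. From now on, a token of any specified rank can announce a bit to all the others in one round.

**Numbering.** The combinatorial number system $\rho=\sum_i\binom{y_i}{i}$ numbers the contexts from $0$ to $\binom Vn-1$. Write

$$
\rho=g+Kv+K^2j+K^22^kb,
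$$

where $0\le g,v<K$, $\ 0\le j<2^k$, and $0\le b<B:=\big\lceil\binom Vn/(K^22^k)\big\rceil$.

Call the token of rank one the *reader*. Every other token stores $g$ and $v$. These tokens also share the at most $n\ell$ bits of $(j,b)$, holding at most $2\ell$ bits each.

They compute $\rho$ by adding its $n$ terms in this mixed radix. The token of rank $i$ announces its term digit by digit, and the holders of each digit announce the carry. This takes $O(n^2\ell)$ rounds. The input letters are then erased.

**Look-up.** For each triple $(v,j,b)$, list the required outputs, by rank, for the $K$ contexts $g=0,\dots,K-1$. Use zeros for numbers $\rho$ that are out of range. The list is a string of $Kn\ell$ bits. Cut it into $T=\lceil Kn\ell/k\rceil$ words of $k$ bits, padding the last. For $t=1,\dots,T$, do the following.

1. Send $j$ to the reader in $k$ rounds.
2. For each $b'=0,\dots,B-1$, use one round of the second type, with the reader listening. Every other token speaks $K$ if its bits of $b$ disagree with $b'$, and speaks $v$ otherwise. The reader hears a value below $K$ exactly once, when $b'=b$, and that value is $v$. In that case the next token-wise map replaces $j$ by word $t$ of the string for $(v,j,b')$. Otherwise the reader keeps its state.
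3. The reader announces the word in $k$ rounds. Every other token knows $g$ and its rank, and keeps the bits that belong to its own output. The token of rank two also keeps the reader's output bits.

Finally, the token of rank two sends the reader its output, and each token replaces its state by its output letter.

**Cost.** During look-up the reader has at most $2^k$ states. The token of rank two has $O(V^4)$ states. Each other rank, and the reader outside look-up, has $O(V^3)$ states. Since $n\le V$, the states other than the reader's look-up states number $O(V^4)=o(S)$. By (1), Lemma 7 applies in every round.

As $k\le n\ell$, we have $T\le(K+1)n\ell/k$. The number of rounds is therefore

$$
T(B+2k)+O(n^2\ell)\ \le\ \Big(1+\frac1K\Big)\frac{N\ell}{k\,K2^k}+O(n^2\ell).
$$

Here $\ell\sim\log_2V$ and $k\sim\log_2S$, and the error term is negligible by hypothesis. Using (1),

$$
\limsup\ L^*\,\frac{S\log S}{N\log V}\le\frac{1+1/(K_0-3)}{1-4/K_0}.
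$$

Letting $K_0\to\infty$ proves the upper bound.

### 4.3 Tightness of constructions

We use the following consequence of Karpinski & Macintyre (1997); see Anthony & Bartlett (1999, Theorem 8.14). Suppose that a family of binary classifiers has a fixed number of real parameters, and is evaluated by at most $t$ arithmetic operations, comparisons and exponentials. Then its VC dimension is $O(t^2)$.

By equivariance, a rounded block is determined by its first output token on each input in $\Sigma^n$. It is therefore determined by at most $dqS^n\le S^{n+1}$ comparisons of an unrounded entry with a half-integer. Each comparison takes $O(n)$ operations. By Sauer's lemma, rounded blocks with arbitrary real weights realize at most $S^{O(n^3)}$ maps.

A run of attention-free blocks realizes one of at most $S^S$ maps. A network with $L$ rounds has $L+1$ such runs, possibly empty. Computing all $V^N$ targets thus requires

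$$
(L+1)\big(S+O(n^3)\big)\log S\ \ge\ N\log V. \tag{2}
$$

Under the hypotheses of Theorem 4, $n^3\le V^3=o(S)$ and $N\log V/(S\log S)\to\infty$. So (2) gives the matching lower bound. ∎

Inequality (2) holds for every $S$. If $n\le V$ and $L\le V^{O(1)}$, it gives

$$
\log S\ge\log N-O(\log V).
$$

This covers the attention depths $V+1$, $2n$ and $1$ of the constructions in Section 1.2. At those depths, no choice of weights can avoid token states nearly as long as a contextual id.

Counting also shows that the depth in Theorem 1 is optimal. There are only $2^{O(\log(nS))}$ blocks with weights of $O(\log(nS))$ bits. Some target therefore needs $\Omega(N\log V/\log(nS))$ blocks, which is $\Omega(N)$ when $n,S\le V^{O(1)}$.

## 5 Discussion

Contextual mappings save attention layers, but universality does not depend on them. The construction of Yun et al. already spends one feed-forward layer on each token–context pair. Theorem 1 spends a constant number of blocks on each pair, and uses them to recognize the context as well as to write the output. The context then never has to be stored in a single token.

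Our results concern exact representation in the worst case and say nothing about training. We round once per block, and the constructions use longer intermediate values inside a block. The optimal number of attention layers for $V<S=O(V^4)$ remains open: there we have only the lower bound (2) and the upper bound $O(N)$.

## A Proof of Lemma 5

Let $\phi$ be continuous and piecewise linear, with at most four breakpoints, and constant to the right of them. It is a constant plus a combination of four functions $\mathrm{ReLU}(c-t)$. A feed-forward layer with $r=4$ can therefore compute $z\mapsto z+\phi(t(z))w$ for any affine function $t$ and any vector $w$.

### A.1 Unconditional operations

The layer $x\mapsto x+(b-a)\max\{0,1-|\iota(x)-\iota(a)|\}$ replaces $a$ by $b$.

For a swap, write $b-a=Mw$, where $w$ is a primitive integer vector and $1\le M\le q-1$. For $x\in\Sigma$, the integer vector

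$$
y(x)=\|w\|_2^2\,(x-a)-\langle w,x-a\rangle w
$$

vanishes exactly on the line through $a$ and $b$. Its entries are at most $2dq^3$ in absolute value. Put $R=5dq^3$ and

$$
t(x)=\frac{\langle w,x-a\rangle}{\|w\|_2^2}+\sum_{k=1}^dR^k\,y(x)[k].
$$

Then $t(a+iw)=i$. Off the line, the sum is a nonzero multiple of $R$, so $|t(x)|\ge R-dq^2>M+1$.

Let $\phi(t)=M-2t$ on $[0,M]$. Let it vanish outside $(-1,M+1)$, and interpolate linearly. The layer $x\mapsto x+\phi(t(x))w$ reverses the letters $a,a+w,\dots,b$ and fixes all others. A second layer reverses the letters strictly between $a$ and $b$, if there are at least two. Together they swap $a$ and $b$.

### A.2 Reading a statistic

Let $\operatorname{top}(X)=\max_j\iota(x_j)$, and let $\tau$ be either $\operatorname{sum}(X)$ or $\operatorname{top}(X)$. Use one head with key $\iota$ and constant query $\beta$.

If $\beta=0$, then $n\,\iota(\bar x)=\operatorname{sum}(X)$. If $\beta=\lceil\ln(16nS)\rceil$, then $|\iota(\bar x)-\operatorname{top}(X)|\le nSe^{-\beta}\le\frac1{16}$. Perturbing $\bar x$ by $\frac1{16nS}$ in each coordinate changes either estimate by at most $\frac1{16}$. Even after perturbation, the head thus supplies each token with a number $\hat\tau$ satisfying $|\hat\tau-\tau|\le\frac18$.

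Put $\eta=1/(4nS)$, and let attention produce $z=x+\eta\hat\tau e_1$. Then $\iota(z)=\iota(x)+\eta\hat\tau$ and $|\eta\hat\tau|<\frac14$. Rounding restores every token that the feed-forward layer leaves alone.

### A.3 Conditional replacement

Let $0\le\theta\le\theta'\le nS$ be integers. Let $\phi$ be the trapezoid that equals one on $[\theta-\frac14,\theta'+\frac14]$ and vanishes outside $[\theta-\frac34,\theta'+\frac34]$. The feed-forward layer adds

$$
(b-a)\,\phi\big((\iota(z)-\iota(a))/\eta\big).
$$

The argument is $\hat\tau+4nS(\iota(x)-\iota(a))$. So the rounded block replaces $a$ by $b$ if $\theta\le\tau\le\theta'$, and changes nothing else.

For item 3, take $\tau=\operatorname{sum}$. Use the windows below and above the given value in succession, and conjugate by $\pi$. If the first replacement takes place, the second has nothing to replace.

For the replacement in item 2, take $\tau=\operatorname{top}$ and $\theta=\theta'=S-1$. Conjugate by a swap that gives $c$ the id $S-1$.

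### A.4 Conditional swap

After conjugating by at most three swaps, we may assume that $a,b,c$ have ids $0,1,S-1$. Thus $a=0$ and $b=e_1$. Take $\tau=\operatorname{top}$ and $s=\eta(S-\frac32)$. Define

$$
F(t)=\begin{cases}\frac12+(t-s),&t\le\frac14,\\[2pt] \frac12-(t-1-s),&\frac34\le t\le\frac54,\\[2pt] t,&t\ge\frac74,\end{cases}
$$

with linear interpolation. The feed-forward layer adds $(F(\iota(z))-\iota(z))e_1$.

Letters of id at least two are unchanged. The first coordinates of $a$ and $b$ become $\frac12+\xi$ and $\frac12-\xi$, where $\xi=\eta(\hat\tau-S+\frac32)$. We have $3\eta/8\le|\xi|\le\frac14$, and $\xi>0$ exactly when $c$ occurs. Rounding therefore swaps $a$ and $b$ in that case and fixes them otherwise.

All the weights above are rationals with $O(\log(nS))$ bits. ∎

## B Proof of Theorem 3

Put $K=\lceil2q/\gamma\rceil+1$ and $D=2h(d+1)$. It suffices to show that $K^D\ge2^{n-2}/(n-1)$. Suppose otherwise.

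**A block that merges two tokens.** Since $f_0$ is not injective, there is a first block $g$ that is not injective on $\Sigma^n$. The blocks before it compose to an equivariant bijection $u$. Such a bijection preserves stabilizers, so it preserves which positions hold equal letters.

Let $Q$ transpose the first two positions. The only fibers of $f_0$ with more than one element are $\{YP,\,YQP,\,Y'P\}$. By equivariance, $g\circ u$ therefore identifies two of $Y$, $YQ$ and $Y'$. In each case $g(u(Y))$ is fixed by $Q$. Thus $X=u(Y)$ has distinct tokens, and $g(X)_1=g(X)_2$.

**A second context with almost the same averages.** Let $p^i_{kj}$ be the attention weights of $g$ on $X$. For $J\subseteq\{3,\dots,n\}$, define

$$
v(J)=\Big(\sum_{k\in J}p^i_{kj},\ \ \frac1q\sum_{k\in J}p^i_{kj}x_k\Big)_{i\le h,\ j\le2}\in[0,1)^D .
$$

At least $2^{n-2}/(n-1)>K^D$ of these subsets have the same size. Two of them, $J\neq J'$, satisfy $\|v(J)-v(J')\|_\infty<1/K$. Removing their intersection makes them disjoint and leaves them nonempty.

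Form $X'$ by overwriting the tokens in $J$ with one copy of each token in $J'$. Then $X'$ has a repeated letter, and its first two tokens are those of $X$. At these two positions, each average $\bar x$ becomes $(\bar x+q\Delta)/(1+\Delta_0)$, where $\|\Delta\|_\infty<1/K$ and $|\Delta_0|<1/K$. It therefore moves by at most $2q/(K-1)\le\gamma$. Robustness gives

$$
g(X')_1=g(X)_1=g(X)_2=g(X')_2 .
$$

**Contradiction.** The sequence $A=u^{-1}(X')$ has a repeated letter, so $f_0(A)=A$. Its first two tokens are different. However, $g$ makes them equal, and all later blocks keep them equal. Hence the network does not compute $f_0(A)$. ∎

## C Proof of Lemma 7

Only the first coordinate changes, and each of its values has room for $q^{d-1}$ states. Use a head with key and value $x[1]$ and a large constant query. It returns a weighted average $\hat\tau$ of the first coordinates that lies less than $\frac12$ below their maximum.

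**Item 1.** Let $w=\lfloor q/4\rfloor\ge q/8$. Place unflagged states at $x[1]<w$ and flagged states at $x[1]\ge q-w$. Attention adds $\hat\tau/(2q)\in[0,\frac12)$ to the first coordinate. The feed-forward layer doubles this coordinate when it is at most $w$, and leaves it alone when it is at least $w+1$.

Rounding restores the flagged tokens. An unflagged token reaches $2x[1]+\hat\tau/q$. This rounds to $2x[1]+1$ if some token is flagged, and to $2x[1]$ otherwise. These values are below $q-w$, so the new letter determines both the old state and the answer. Flagged tokens know the answer already.

**Item 2.** Put $H=K+1$, $w=\lfloor q/(H+1)\rfloor$ and $w'=\lfloor w/(3H)\rfloor$. Place listeners at $x[1]<w$. Place speakers of value $v$ at

$$
Hw+3vw'\le x[1]<Hw+(3v+1)w' .
$$

These levels are below $(H+1)w\le q$. For large $q$, there is room for $wq^{d-1}\ge S/(K+3)$ listening states, and for $w'q^{d-1}\ge c_KS$ speaking states of each value.

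The number $u=(\hat\tau-Hw)/(3w')$ is within $\frac13$ of the largest spoken value $v$. Let attention add $\hat\tau/(3Hw')$ to the first coordinate. Up to a known constant, that coordinate is now $y=x[1]+u/H$. The feed-forward layer sends it to $Hy$ when $y\le w$, and to $y-K/(2H)$ when $y\ge w+1$.

A listener falls in the first case and rounds to $Hx[1]+v<Hw$. A speaker falls in the second case and rounds to $x[1]\ge Hw$, because $|u-K/2|<H/2$. Each new letter thus determines the old state, and for a listener it also determines $v$. ∎
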